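\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\vars}{\mathit{vars}}
\newcommand{\ld}{\mathit{ld}}
\newcommand{\depth}{\mathit{depth}}
\newcommand{\rank}{\mathit{rank}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Eval}{\mathit{Eval}}
\newcommand{\Cover}{\mathit{Cover}}

\title{Canonical SDDs against BDDs:\\ Safe Vtrees and the Cost of Balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sentential Decision Diagrams (SDDs) generalize Binary Decision Diagrams (BDDs) by replacing the list of variables with a binary tree, called a vtree.
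The change can pay off exponentially, but how much can it cost?
Zhi and Reps showed that the cost is at most cubic for CFLOBDDs, a different data structure that uses a balanced tree.
They asked whether some tree gives SDDs both a polynomial worst case and an exponential best case.

This paper answers that question and classifies all vtrees.
We consider \emph{canonical} (compressed and trimmed) SDDs and quasi-reduced BDDs over $n$ variables.
Call a family of vtrees \emph{safe} if the size of the SDD is always polynomial in the size of the BDD $B$ that has the same variable order.
\begin{quote}
A family of vtrees is safe if and only if every suffix of the variable order is a union of $O(1)$ subtrees and $O(\log n)$ further variables.
\end{quote}
Some safe families have an exponential best case, but on safe vtrees CNFs of treewidth $k$ can require size $n^{\Omega(k)}$.
Balanced vtrees are not safe: their worst case is $|B|^{(1\pm o(1))\log n}$, even if the SDD may reorder the variables.
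More generally, canonical SDDs admit no polynomial depth reduction.
There are functions with polynomial-size BDDs whose smallest canonical SDD of depth at most $D$, over all vtrees, has size $n^{\Theta(\log n/\log(2D/\log n))}$ for $\log n\le D\le\sqrt n$.
\end{abstract}

\section{Introduction}
\label{Se:Intro}

A Binary Decision Diagram (BDD) \cite{Bryant86} decomposes a Boolean function along a list of its variables.
Several of its successors use a tree instead.
Sentential Decision Diagrams (SDDs) \cite{Darwiche11} and Variable Shift SDDs (VS-SDDs) \cite{NDN20} take the tree, called a \emph{vtree}, as a parameter.
Context-Free-Language Ordered BDDs (CFLOBDDs) \cite{SCR24} always use the balanced tree.
All three have canonical forms, and all three can be exponentially smaller than BDDs.

Someone who replaces a list by a tree also needs to know what can be lost.
Zhi and Reps \cite{ZR24} proved that if $B$ is the quasi-reduced BDD for a function, then the CFLOBDD with the same variable order has size $O(|B|^3)$.
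They left the corresponding question for SDDs and VS-SDDs open: is there a vtree with a polynomial worst case and an exponential best case?

We determine the worst case of \emph{every} vtree, up to a polynomial.
Throughout, SDDs and VS-SDDs are in their canonical, compressed and trimmed, form, and $n$ is the number of variables.
We call a family of vtrees \emph{safe} if the SDD is always polynomial in the size of the quasi-reduced BDD that reads the leaves of the vtree from left to right.
Our first result is the following (Theorem~\ref{Thm:Dichotomy}):
\begin{quote}
A family of vtrees is safe if and only if every suffix of the leaf order is a union of $O(1)$ subtrees and $O(\log n)$ further leaves.
The same holds for VS-SDDs.
\end{quote}

In particular, the tree that is safe for CFLOBDDs is not safe for SDDs.
On balanced vtrees, the worst case is $|B|^{(1\pm o(1))\log n}$, and it remains so when the SDD is given its best variable order (Corollary~\ref{Cor:Balanced}).
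No other shallow decomposition has a polynomial worst case either (Theorem~\ref{Thm:Depth}):
\begin{quote}
There are functions $F_n$, with BDDs of size at most $n^{2+o(1)}$, such that for $\log n\le D\le\sqrt n$ the smallest canonical SDD for $F_n$ of depth at most $D$, over all vtrees and variable orders, has size $n^{\Theta(\log n/\log(2D/\log n))}$.
\end{quote}
This behavior sets canonical SDDs apart from their relatives.
Low-degree arithmetic circuits \cite{VSBR83}, syntactically multilinear circuits \cite{RY08}, and structured decomposable circuits \cite{ZWAV25} can all be brought to polylogarithmic depth at polynomial cost.
Canonical SDDs cannot, even when the starting point is a BDD.

The classification also settles the question of Zhi and Reps.
As posed, its answer is yes: the vtree that joins two lists has a quadratic worst case, and a construction of Bova \cite{Bova16} gives it an exponential best case (Theorem~\ref{Thm:Yes}).
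However, safety has a price (Theorem~\ref{Thm:Price}):

\begin{center}
\fbox{\parbox{0.92\linewidth}{\itshape
Safe vtrees give up two of the main benefits of a tree.
On them, canonical SDDs for CNFs of treewidth $k$ can have size $n^{\Omega(k)}$ instead of $2^{O(k)}n$, and canonical VS-SDDs for parity, equality, and inner product have size $n^{\Omega(1)}$.}}
\end{center}

\noindent
CFLOBDDs, by comparison, represent equality and inner product in size $O(\log n)$ \cite{SCR24} while keeping their cubic worst case.

\paragraph{Organization.}
\S\ref{Se:Background} defines the data structures and our terminology.
\S\ref{Se:Overview} explains informally how compression can cause a blow-up.
\S\ref{Se:Relations} describes the nodes of an SDD in terms of the BDD, and \S\ref{Se:Counting} counts them.
\S\ref{Se:Tight} gives matching lower bounds, first for the same variable order and then for all orders.
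\S\ref{Se:Safe} examines what safe vtrees can represent.
\S\ref{Se:Related} covers related work, and \S\ref{Se:Conclusion} closes with open problems.

\section{Background and Terminology}
\label{Se:Background}

All functions are Boolean-valued, $n\ge2$, and logarithms have base $2$.
If $x$ assigns values to some of the variables of $f$, then $f(x,\cdot)$ is the \emph{residual function} on the remaining variables.
We write $a|_U$ for the part of an assignment $a$ that concerns the variable set $U$.

\subsection{Binary Decision Diagrams}

Fix a variable order $X_1,\dots,X_n$.
The \emph{quasi-reduced BDD} $B$ for $f$ has one node at depth $i$ for each distinct residual function obtained by assigning $X_1,\dots,X_i$.
The two edges that leave a node at depth $i<n$ correspond to the two values of $X_{i+1}$.
The \emph{size} $|B|$ is the number of nodes, and the \emph{width} $w$ is the largest number of nodes at one depth.
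Thus $\max(n+1,w)\le|B|\le(n+1)w$.

As in \cite{ZR24}, ``BDD'' will always mean quasi-reduced BDD.
A bound is polynomial in $|B|$ exactly when it is polynomial in $n$ and the size of the fully reduced BDD.

\subsection{Sentential Decision Diagrams}

A \emph{vtree} $T$ is an ordered full binary tree whose leaves are the variables.
Its \emph{leaf order} lists them from left to right, and $\vars(v)$ is the set of variables below node $v$.

Let $g$ be a function on a disjoint union $U\cup W$ of variable sets.
Call two assignments $x,x'$ to $U$ equivalent if $g(x,\cdot)=g(x',\cdot)$.
The indicator functions $p_1,\dots,p_m$ of the equivalence classes are the \emph{primes of $g$ with respect to $W$}.
The corresponding residual functions $s_1,\dots,s_m$ on $W$ are the \emph{subs}, and $g=\bigvee_i p_i\wedge s_i$.

\begin{definition}[Canonical SDD \cite{Darwiche11}]
The canonical SDD $S$ for $f$ on $T$ has one node for each function that is reached from $f$ by the following rules.
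\begin{itemize}
\item A constant or a literal is a terminal node.
\item Any other function $g$ is a \emph{decision node}.
It sits at the lowest vtree node $v$ such that $\vars(v)$ contains all the variables on which $g$ depends.
Its \emph{elements} are the pairs $(p_i,s_i)$, taken with respect to the variables of the right child of $v$.
Its children are the $p_i$ and the $s_i$.
\end{itemize}
The size $|S|$ is the total number of elements, and $\depth(S)$ is the largest number of decision nodes on a path.
\end{definition}

\begin{example}
On the vtree $((X_1,X_2),X_3)$, the function $(X_1\oplus X_2)\wedge X_3$ has the elements $(X_1\oplus X_2,\,X_3)$ and $(\neg(X_1\oplus X_2),\,0)$.
Each of the two primes has two elements of its own, so $|S|=6$ and $\depth(S)=2$.
\end{example}

This is the compressed and trimmed SDD of \cite{Darwiche11}.
``Compressed'' refers to the fact that the subs of a node are distinct; an \emph{uncompressed} SDD may split a prime into several pieces that share a sub.
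Unless we say otherwise, ``SDD'' means canonical SDD.

The canonical VS-SDD $S'$ \cite{NDN20} is obtained from $S$ by merging nodes that are shifted copies of one another at isomorphic subtrees of $T$.
Two decision nodes at the same vtree node are never merged, nor are two decision nodes on one path.
We use only the resulting inequalities
\begin{equation}\label{Eq:VS}
|S|/n\le|S'|\le|S|\qquad\text{and}\qquad |S'|\ge\depth(S).
\end{equation}

\subsection{Terminology Conventions}

\begin{itemize}
\item
Walk from the root of $T$ to a node $v$, and at each left turn record the variable set of the right child.
The resulting sequence $W_1,\dots,W_t$ is the \emph{flank} of $v$.
Its members are the maximal subtrees that lie to the right of $v$.
We write $U_j$ for the set of variables outside $W_1\cup\dots\cup W_j$.
Each $U_j$ is a prefix of the leaf order, and $U_{j-1}=U_j\cup W_j$.

\item
For $s\ge2$, the \emph{load} of $T$ is
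\[
\lambda(T,s)=\max_v\ \sum_{W\text{ in the flank of }v}\min(|W|,\log s).
\]
A node has the same flank as its rightmost leaf, so the maximum is attained at a leaf.
Comparing term by term gives
\begin{equation}\label{Eq:Scale}
\lambda(T,s)\le\frac{\log s}{\log n}\,\lambda(T,n)\qquad\text{for }s\ge n.
\end{equation}

\item
The \emph{left depth} $\ld(T)$ is the largest number of left turns on a path from the root.
In $\ld_\tau(T)$, we count only left turns at nodes both of whose children have at least $\tau$ leaves.

\item
$\rank_W(f)$ is the dimension of the real vector space spanned by the residual functions of $f$ on the variable set $W$.

\item
A family of vtrees is \emph{safe} if there is a constant $c$ such that $|S|\le|B|^c$ for every $T$ in the family and every $f$, where $B$ uses the leaf order of $T$.
Safety for VS-SDDs is defined in the same way, with $|S'|$.
\end{itemize}

\section{Overview}
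\label{Se:Overview}

\subsection{Merged Primes}

Suppose that $B$ uses the leaf order of $T$.
For BDD nodes $u$ and $z$, let $[u\to z]$ be true when the variables between their depths lead from $u$ to $z$.
If a vtree node spans those variables and splits them at depth $i$, then
\[
[u\to z]=\bigvee_{u'}\,[u\to u']\wedge[u'\to z],
\]
where $u'$ ranges over the descendants of $u$ at depth $i$.
The functions $[u\to u']$ form a partition.
This rule therefore builds an \emph{uncompressed} SDD of size $O(|B|^3)$ on every vtree, by the same count of triples that appears in \cite{ZR24,ZWAV25}.

Compression spoils the count.
Different nodes $u'$ may have the same function $[u'\to z]$, and their primes must then be merged into a function $[u\to Q]$ whose target is a \emph{set} of BDD nodes.
At the next left turn, each target $Q$ induces its own partition of an earlier depth of $B$, and every class of that partition becomes a new target.
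The number of targets may thus be multiplied at every left turn.
Zhi and Reps considered a cascade of this kind for CFLOBDDs and proved that it does not happen.
For SDDs, it does.

\subsection{Intuition about the Cascade}

Consider the test $Y_0=Y_1A+Y_2A^2+\dots+Y_tA^t$ over a finite field.
A BDD that reads $A$ first has to remember only $A$ and a running sum.
Now place each coefficient $Y_j$ in its own flank set $W_j$.
When $A\ne0$, the other variables determine the only acceptable value of $Y_j$.
Compression groups assignments by this value and disregards $A$.
Each left turn therefore fixes one coefficient while leaving $A$ free, and after $t$ turns the SDD has a node for every polynomial.

\S\ref{Se:Counting} shows that this example is essentially the worst possible.
\S\ref{Se:AllOrders} makes it robust.
There the input itself says where the coefficients are, and a second function forces every large subtree to contain usable places for them.

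\section{Structural Relationships between $B$ and $S$}
\label{Se:Relations}

\subsection{The Sets $\N(v)$}

It is convenient to follow a function down the vtree one edge at a time.

\begin{definition}
At the root, $\N(v)=\{f\}$, or $\emptyset$ if $f$ is constant.
Let $v$ have left child $v_L$ and right child $v_R$.
Then $\N(v_L)$ consists of the nonconstant primes, and $\N(v_R)$ of the nonconstant subs, of the members of $\N(v)$ with respect to $\vars(v_R)$.
\end{definition}

\begin{lemma}\label{Lem:Nodes}
For every vtree node $v$:
\begin{enumerate}
\item[(a)] every decision node of $S$ that sits at $v$ belongs to $\N(v)$;
\item[(b)] $|\N(v)|\le4|S|+2$;
\item[(c)] $\rank_{\vars(v)}(f)\le|\N(v)|+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $g\in\N(v)$ depends only on $\vars(v_R)$, it contributes just $g$, to $\N(v_R)$.
If it depends only on $\vars(v_L)$, it contributes just $g$ and $\neg g$, to $\N(v_L)$.
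So each function is handed down to the node where it sits, and (a) follows by induction from the root of $S$.

The functions $g$ and $\neg g$ have the same primes and opposite subs.
By induction on $v$, every member of $\N(v)$ is therefore a node of $S$ or the negation of one.
Because $S$ has at most $2|S|+1$ nodes, (b) follows.

For (c), we show by induction that every residual function on $\vars(v)$ lies in the span of $\N(v)\cup\{1\}$.
This holds at the root.
Fixing variables is a linear operation.
For $g\in\N(v)$, fixing $\vars(v_L)$ gives a sub of $g$, and fixing $\vars(v_R)$ gives a sum of primes of $g$.
\end{proof}

We will combine part (c) with a standard observation.

\begin{lemma}\label{Lem:Matching}
Suppose that fixing some variables turns $f$ into $\bigwedge_{i=1}^m(Z_i\vee Z_i')$, where the $2m$ variables are distinct, $Z_i\in W$, and $Z_i'\notin W$.
Then $\rank_W(f)\ge2^m$.
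\end{lemma}

\begin{proof}
Index the rows of a matrix for $f$ by the assignments to $W$, and the columns by the assignments to the other variables.
This matrix contains the $m$-th Kronecker power of the nonsingular matrix $\left(\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right)$.
\end{proof}

\subsection{Chains of Primes}

The next lemma shows that all right turns can be postponed until after the left turns.

\begin{definition}
Let $v$ have flank $W_1,\dots,W_t$.
A \emph{chain} for $v$ is a sequence $P_0,\dots,P_t$ in which $P_0=f$ and $P_j$ is a prime of $P_{j-1}$ with respect to $W_j$.
Thus $P_j$ is a function on $U_j$.
Let $\PP(v)$ be the set of last members of chains for $v$.
\end{definition}

\begin{lemma}\label{Lem:Chain}
$\N(v)$ is the set of nonconstant functions $P(\rho,\cdot)$, where $P\in\PP(v)$ and $\rho$ assigns the variables to the left of $v$.
\end{lemma}

\begin{proof}
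The claim holds at the root.
Assume it for $v$.
The primes and subs of a constant are constant, so discarding constants at $v$ does not affect the children.

The child $v_R$ has the same flank as $v$.
The subs of $P(\rho,\cdot)$ are obtained by extending $\rho$ to $\vars(v_L)$, which gives the claim for $v_R$.

The flank of $v_L$ is that of $v$ followed by $\vars(v_R)$.
Two assignments $x,x'$ to $\vars(v_L)$ lie in the same prime of $P(\rho,\cdot)$ exactly when $(\rho,x)$ and $(\rho,x')$ lie in the same prime of $P$.
Hence the primes of $P(\rho,\cdot)$ are the satisfiable functions $P'(\rho,\cdot)$, where $P'$ is a prime of $P$.
This gives the claim for $v_L$.
\end{proof}

\begin{lemma}\label{Lem:Residual}
Let $P_0,\dots,P_t$ be a chain, and let $x,x'$ be assignments to $U_j$.
If $f(x,\cdot)=f(x',\cdot)$, then $P_j(x)=P_j(x')$.
\end{lemma}

\begin{proof}
The case $j=0$ is immediate.
For $j\ge1$ and any assignment $y$ to $W_j$, the assignments $(x,y)$ and $(x',y)$ have the same residual function.
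By induction, $P_{j-1}(x,y)=P_{j-1}(x',y)$.
So $x$ and $x'$ lie in the same prime of $P_{j-1}$.
\end{proof}

When $B$ uses the leaf order of $T$, Lemma~\ref{Lem:Residual} lets us regard $P_j$ as a set of BDD nodes at depth $|U_j|$.
These sets are the targets of \S\ref{Se:Overview}.

\section{The Counting Results}
\label{Se:Counting}

In this section, $f$ is nonconstant, and $B$ uses the leaf order of $T$ and has width $w$.

\begin{lemma}\label{Lem:Count}
If $\PP(v)$ has at most $K$ nonconstant members for every internal node $v$, then $|S|\le nw^2K$.
\end{lemma}

\begin{proof}
By Lemma~\ref{Lem:Residual}, $P(\rho,\cdot)$ is determined by $P$ and the BDD node that $\rho$ reaches.
So $|\N(v)|\le wK$ by Lemma~\ref{Lem:Chain}.
Likewise, a sub of $P(\rho,\cdot)$ is determined by the BDD node reached after $\vars(v_L)$, so each decision node has at most $w$ elements.
Now apply Lemma~\ref{Lem:Nodes}(a) to the $n-1$ internal nodes.
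\end{proof}

\begin{theorem}\label{Thm:LeftDepth}
$|S|\le n\,w^{\ld(T)+1}$.
\end{theorem}

\begin{proof}
Each member of a chain has at most $w$ primes, and the flank of an internal node has at most $\ld(T)-1$ sets.
Take $K=w^{\ld(T)-1}$.
\end{proof}

This bound is wasteful when some flank sets are small.
A function can have $2^{2^b}$ primes with respect to a set of $b$ variables, so one might expect such a set to contribute a factor of $\min(w,2^{2^b})$.
That rate of growth cannot be sustained: along a whole chain, the contribution is only singly exponential in $b$.

\begin{theorem}\label{Thm:Upper}
$|S|\le n\,w^4\,4^{\lambda(T,w)}\le|B|^5\,4^{\lambda(T,|B|)}$.
\end{theorem}

\begin{proof}
Let $P_0,\dots,P_t$ be a chain with $t\ge1$ and $P_t$ nonconstant.
For $j=t,\dots,1$, we choose BDD nodes $u_j\in P_j$ and $u_j'\notin P_j$ at depth $|U_j|$.

The pair $(u_t,u_t')$ exists because $P_t$ is nonconstant.
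Suppose that $(u_j,u_j')$ has been chosen and $j\ge2$.
These two nodes lie in different primes of $P_{j-1}$.
Hence some assignment to $W_j$ leads from them to two nodes of which exactly one is in $P_{j-1}$.
Call that one $u_{j-1}$ and the other $u_{j-1}'$.

The sequence of pairs determines the chain, because $P_j$ is the prime of $P_{j-1}$ that contains $u_j$.
There are at most $w^2$ possibilities for $(u_t,u_t')$.
Given $(u_j,u_j')$, the next pair is specified by an assignment to $W_j$ and one bit that says which successor is which.
The number of possibilities for it is therefore at most
\[
\min(2^{|W_j|+1},w^2)\le4^{\min(|W_j|,\log w)}.
\]
So Lemma~\ref{Lem:Count} applies with $K=w^2\,4^{\lambda(T,w)}$.
\end{proof}

\section{Tight Instances}
\label{Se:Tight}

We identify $r$-bit words with elements of the field $\F=\mathrm{GF}(2^r)$ by fixing a basis.
With this encoding, a known multiple of a word can be added to a running sum one bit at a time.

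\subsection{The Same Variable Order}

\begin{theorem}\label{Thm:Lower}
For every vtree $T$ and every $s\ge n$, there is a function whose BDD in the leaf order of $T$ has size at most $(2s)^3$, and whose SDD on $T$ satisfies
\[
4|S|+2\ \ge\ 2^{\lambda(T,s)}/(2s)^3 .
\]
\end{theorem}

\begin{proof}
Let $r=\lceil\log s\rceil$.
If $n<2r$, then $\lambda(T,s)<2r$, and a constant function will do.
Otherwise, take a leaf that attains the load.
Let $v$ be its lowest ancestor with at least $2r$ leaves, and let $W_1,\dots,W_t$ be the flank of $v$.
The flank of the leaf consists of these sets, possibly one child of $v$, and sets that together have fewer than $2r$ variables.
With $b_j=\min(|W_j|,r)$, we therefore have $\sum_jb_j\ge\lambda(T,s)-3r$.

Let $A$ be the word formed by the first $r$ variables of $v$, and $Y_0$ the word formed by the next $r$.
Let $Y_j$ be the word formed by $b_j$ variables of $W_j$, padded with zeros.
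Define
\[
f=\Bigl[A\ne0\ \wedge\ Y_0=\sum_{j=1}^tY_jA^j\Bigr].
\]
A BDD reads $A$ before the other words and needs to remember only $A$ and a running sum.
So $|B|\le(n+1)4^r\le(2s)^3$.

Choose values $c_1,\dots,c_t$ for $Y_1,\dots,Y_t$.
Let $P_j$ be the function on $U_j$ obtained from $f$ by setting $Y_i=c_i$ for all $i\le j$.
For each assignment $x$ to $U_j$, at most one value of $Y_j$ satisfies $P_{j-1}(x,\cdot)$.
Hence $P_j(x)=1$ exactly when $P_{j-1}(x,\cdot)$ is the function $[Y_j=c_j]$.
Moreover, $P_j$ is satisfiable, because $A$ and $Y_0$ are still free.
Thus $P_0,\dots,P_t$ is a chain.

The function $P_t=[A\ne0\wedge Y_0=\sum_jc_jA^j]$ is nonconstant and depends only on $\vars(v)$, so it belongs to $\N(v)$ by Lemma~\ref{Lem:Chain}.
Because $t\le n-1\le2^r-1$, different coefficient vectors give different functions.
Hence $|\N(v)|\ge2^{\lambda(T,s)-3r}$, and Lemma~\ref{Lem:Nodes}(b) completes the proof.
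\end{proof}

For instance, if every right child in $T$ is a leaf, then $\lambda(T,n)=n-1$.
On that vtree, a BDD of size $O(n^3)$ can turn into an SDD of size $\Omega(2^n/n^3)$.
In general, Theorems~\ref{Thm:Upper} and~\ref{Thm:Lower} give the following classification.

\begin{theorem}\label{Thm:Dichotomy}
For a family of vtrees, the following are equivalent, where the constants may depend on the family:
\begin{enumerate}
\item[(a)] it is safe for canonical SDDs;
\item[(b)] it is safe for canonical VS-SDDs;
\item[(c)] $\lambda(T,n)=O(\log n)$;
\item[(d)] every suffix of the leaf order is a union of $O(1)$ subtrees and $O(\log n)$ further leaves.
\end{enumerate}
\end{theorem}

\begin{proof}
Statements (a) and (b) are equivalent by \eqref{Eq:VS}, because $n<|B|$.
If (c) holds, then $\lambda(T,|B|)=O(\log|B|)$ by \eqref{Eq:Scale}, and Theorem~\ref{Thm:Upper} gives (a).
If (a) holds, then Theorem~\ref{Thm:Lower} with $s=n$ gives $2^{\lambda(T,n)}\le n^{O(1)}$, which is (c).

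The whole leaf order is one subtree, and the proper suffixes are the unions of the flanks of leaves.
If $\lambda(T,n)\le\kappa\log n$, then at most $\kappa$ sets of a flank have $\log n$ or more variables, and the others have at most $\kappa\log n$ variables in total.
This gives (d).
Conversely, suppose that a proper suffix consists of $\kappa$ subtrees and at most $\kappa\log n$ further leaves.
Each of the subtrees lies inside one flank set, so that flank contributes at most $2\kappa\log n$ to the load.
\end{proof}

\subsection{Every Variable Order}
\label{Se:AllOrders}

The function in Theorem~\ref{Thm:Lower} is tailored to one vtree, and it becomes easy if the variables are moved.
We now construct a function that does not depend on the vtree.

\begin{definition}\label{Def:F}
Let $\ell\ge1$ and $r\ge2$ be integers with $2^r>2\ell$, let $\tau=20\ell r^2$, and let $n\ge\tau$.
Fix distinct nonzero elements $\alpha_1,\dots,\alpha_\ell$ of $\F$.
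Divide $X_1,\dots,X_n$ into consecutive \emph{cells} of $2r+1$ variables, with at most $2r$ variables left over.
A cell has a \emph{mark} bit, an $r$-bit integer \emph{label}, and an $r$-bit \emph{value} in $\F$.
When applied to cells, the words ``first,'' ``before,'' and ``after'' always refer to the order $X_1,\dots,X_n$.

The function $\Eval$ is true when all of the following hold:
\begin{enumerate}
\item exactly $\ell+1$ cells are marked;
\item the first marked cell has label $\ell+k$ for some $1\le k\le\ell$;
\item the other marked cells have labels $e_1,\dots,e_\ell\in\{1,\dots,\ell\}$ whose sum is $\ell(\ell+1)/2$;
\item the values $\gamma_0,\gamma_1,\dots,\gamma_\ell$ of the marked cells satisfy $\gamma_0=\sum_{i=1}^\ell\gamma_i\,\alpha_k^{e_i}$.
\end{enumerate}
Let $\Cover=\bigwedge_{i<n}(X_i\vee X_{i+1})$, and let $F_{n,\ell,r}=\Eval\vee\Cover$.
\end{definition}

There are at least $8r\ell$ cells, because $2r+1\le5r/2$.
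To evaluate $\Eval$ in the order $X_1,\dots,X_n$, it suffices to remember $k$, the number of marks, the sum of the labels, the mark and partial label of the current cell, and one running sum in $\F$.
At any position, at most $2\ell$ partial labels of a marked cell can still be accepted.
$\Cover$ needs three states.
Consequently,
\begin{equation}\label{Eq:Width}
\text{the BDD for $F_{n,\ell,r}$ in the order $X_1,\dots,X_n$ has width }O(\ell^52^r).
\end{equation}

For the next three statements, $f=F_{n,\ell,r}$, and $T$ is a vtree with an \emph{arbitrary} leaf order.
The purpose of $\Cover$ is to stop $T$ from scattering the cells.

\begin{lemma}\label{Lem:Cells}
If $|\vars(v)|\ge\tau$ and $|\N(v)|<2^{r\ell}$, then $\vars(v)$ contains at least $\ell+2$ whole cells.
\end{lemma}

\begin{proof}
Call $i$ a \emph{break} if exactly one of $X_i,X_{i+1}$ is in $\vars(v)$, and let $\beta$ be the number of breaks.
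Discard the at most $2(\ell+2)$ breaks that involve the mark of one of the first $\ell+2$ cells.
Keep every third one of the rest.
This leaves $m\ge(\beta-2\ell-4)/3$ breaks, any two of which differ by at least $3$.

Set to $1$ every variable that is not involved in a kept break.
Then $\Eval$ is false, because too many cells are marked.
$\Cover$ becomes the conjunction of $X_i\vee X_{i+1}$ over the kept breaks.
Lemmas~\ref{Lem:Matching} and~\ref{Lem:Nodes}(c) give $m\le r\ell$, so $\beta\le3r\ell+2\ell+4\le6r\ell$.

A cell that lies only partly in $\vars(v)$ has a break inside it.
The number of whole cells in $\vars(v)$ is therefore at least
$\tau/(2r+1)-\beta-1\ge2r\ell-1\ge\ell+2$.
\end{proof}

Conditioning can enlarge a canonical SDD \cite{VdBD15}, so we cannot obtain a lower bound by fixing the marks and labels and appealing to Theorem~\ref{Thm:Lower}.
The next lemma analyzes the primes of $f$ itself.
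The idea is that once the other marked cells are known, conditions 1 and 3 leave room in a flank set for only one marked cell, with a prescribed label.
That cell can reveal one coefficient, but it cannot reveal $k$.

\begin{lemma}\label{Lem:Plant}
Let $v$ be a vtree node, let $1\le d\le\ell$, and let $C_*,C_0,C_1,\dots,C_\ell$ be distinct cells such that:
\begin{enumerate}
\item[(a)] $C_*$ and $C_0$ are contained in $\vars(v)$, and $C_1,\dots,C_d$ are disjoint from $\vars(v)$;
\item[(b)] $C_1,\dots,C_\ell$ come after $C_0$;
\item[(c)] each $C_i$ is either contained in one flank set of $v$ or disjoint from all of them, and no flank set contains two of the $C_i$.
\end{enumerate}
Then $|\N(v)|\ge2^{rd}$.
\end{lemma}

Appendix~\ref{App:Plant} contains the proof.

\begin{theorem}\label{Thm:AllOrders}
Let $n,\ell,r,\tau$ be as in Definition~\ref{Def:F}.
On every vtree $T$, whatever its leaf order, the SDD for $F_{n,\ell,r}$ satisfies
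\[
4|S|+2\ \ge\ 2^{\,r\cdot\min(\ell,\ \ld_\tau(T))}.
\]
\end{theorem}

\begin{proof}
Let $d=\min(\ell,\ld_\tau(T))$, and assume that $d\ge1$.
By Lemma~\ref{Lem:Nodes}(b), it suffices to find a node $v$ with $|\N(v)|\ge2^{rd}$.
We may thus assume that $|\N(v)|<2^{r\ell}$ for all $v$.
By Lemma~\ref{Lem:Cells}, every node with at least $\tau$ leaves then contains $\ell+2$ whole cells.

There is a node $v$ with at least $\tau$ leaves whose flank includes $d$ sets of at least $\tau$ variables.
Let $C$ be the first whole cell in $\vars(v)$.
There are two cases.
\begin{enumerate}
\item
Each of the $d$ sets contains a whole cell that comes after $C$.
Call these cells $C_1,\dots,C_d$, and let $C_0=C$.
Choose $C_*,C_{d+1},\dots,C_\ell$ among the other whole cells of $\vars(v)$.
Lemma~\ref{Lem:Plant} applies to $v$.
\item
One of the $d$ sets, say $\vars(v')$, has all its whole cells before $C$.
Choose $C_*$ and $C_0$ among them, and choose $C_1,\dots,C_\ell$ among the whole cells of $\vars(v)$.
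The latter cells come after $C_0$.
In $T$ they lie to the left of $v'$, so they are disjoint from $\vars(v')$ and from its flank.
Lemma~\ref{Lem:Plant} applies to $v'$.\qedhere
\end{enumerate}
\end{proof}

A vtree is \emph{balanced} if all its leaves have the same depth.

\begin{corollary}\label{Cor:Balanced}
Let $n$ range over the powers of two.
\begin{enumerate}
\item[(a)] For every BDD $B$, the SDD on the balanced vtree with the same order has size at most $|B|^{\log n+2}$.
\item[(b)] There are BDDs $B$ for which the SDD and the VS-SDD on every balanced vtree, with any leaf order, have size at least $|B|^{(1-o(1))\log n}$.
\item[(c)] There are BDDs of size at most $n^{2+o(1)}$ for which they have size at least $n^{(1-o(1))\log n}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from Theorem~\ref{Thm:LeftDepth}.
For the other parts, take $\ell=\log n$, with $r=\log^2n$ for (b) and $r=\log n$ for (c).
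In both cases $\ld_\tau(T)=\log n-\lceil\log\tau\rceil=(1-o(1))\log n$.
By \eqref{Eq:Width}, $\log|B|\le r+\log n+O(\log\log n)$.
Now apply Theorem~\ref{Thm:AllOrders} and \eqref{Eq:VS}.
\end{proof}

\subsection{Every Shallow SDD}

A trimmed SDD can be shallow even though its vtree is tall, so we measure depth on the diagram itself.
Write $\binom D{\le j}=\sum_{i\le j}\binom Di$.
A full binary tree with $m$ leaves, height at most $D$, and left depth at most $j$ exists if and only if
\begin{equation}\label{Eq:Trees}
m\le\binom D{\le j}.
\end{equation}
Indeed, the largest such $m$ is $1$ when $D=0$ or $j=0$, and otherwise it obeys Pascal's recurrence; smaller values are obtained by deleting leaves.

A variable is \emph{sensitive} for $f$ at an assignment $a$ if flipping it in $a$ changes the value of $f$.

\begin{lemma}\label{Lem:Shallow}
Let $f$ be any function with $m$ sensitive variables at some assignment, and let $\tau\ge2$.
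If the SDD for $f$ on $T$ has depth at most $D$, then
\[
m\le(D+1)\,\tau\binom D{\le\ld_\tau(T)}.
\]
\end{lemma}

\begin{proof}
For a nonempty variable set $Z$, let $T[Z]$ be the vtree obtained by deleting all other leaves and contracting nodes with one child.
We claim that if all of $Z$ is sensitive for an SDD node $g$ at $a$, then the diagram below $g$ has depth at least the height of $T[Z]$.
This is clear if $|Z|=1$.
Otherwise $g$ is a decision node at some $v$ with $Z\subseteq\vars(v)$.
Take the element $(p,s)$ whose prime is true at $a$.
The variables of $Z$ under $v_L$ are sensitive for $p$, and those under $v_R$ are sensitive for $s$.
The claim follows by induction.

Let $Z$ be the given set of $m$ variables, so that $T[Z]$ has height at most $D$.
We may assume that $m\ge\tau$.
Call a node of $T[Z]$ \emph{heavy} if it has at least $\tau$ leaves, and \emph{light} otherwise.
Let $M$ be the number of heavy nodes without a heavy child.
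The path from the root to such a node has at most $D+1$ light children hanging from it.
Every leaf lies in a light subtree that hangs from one of these paths, so $m\le M(D+1)\tau$.

Now delete the light nodes and contract nodes with one child.
The result has $M$ leaves, height at most $D$, and left depth at most $\ld_\tau(T)$.
Apply \eqref{Eq:Trees}.
\end{proof}

\begin{theorem}\label{Thm:Depth}
For sufficiently large $n$, let $F_n=F_{n,\ell,r}$ with $\ell=r=\lceil\log n\rceil$.
Then $F_n$ has a BDD of size $O(n^2\log^5n)$.
For every integer $D$ with $\log n\le D\le\sqrt n$, the minimum size of a canonical SDD for $F_n$ of depth at most $D$, over all vtrees, is
\[
n^{\Theta(\theta)},\qquad\text{where }\theta=\frac{\log n}{\log(2D/\log n)}.
\]
\end{theorem}

\begin{proof}
The BDD bound follows from \eqref{Eq:Width}.
Let $L=\log n$ and $\delta=D/L\ge1$, so that $1\le\theta=L/\log(2\delta)\le L$.

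\emph{Upper bound.}
The depth of an SDD is at most the height of its vtree.
By Theorem~\ref{Thm:LeftDepth}, it suffices to find a vtree with leaf order $X_1,\dots,X_n$, height at most $D$, and left depth $O(\theta)$.
If $\delta\le4$, a tree of height $\lceil L\rceil$ will do.
Otherwise, let $j=\lceil L/\log\delta\rceil$, which is $O(\theta)$ and at most $L$.
Then $\binom Dj\ge(D/j)^j\ge\delta^j\ge n$, and \eqref{Eq:Trees} provides the tree.

\emph{Lower bound.}
One of the two alternating assignments $0101\cdots$ and $1010\cdots$ marks at least half of the cells, and hence at least $\ell+3$ of them.
It satisfies $\Cover$.
Changing any of its ones to zero falsifies $\Cover$ and leaves $\Eval$ false.
So $F_n$ has at least $\lfloor n/2\rfloor$ sensitive variables there.

Suppose that the SDD on $T$ has depth at most $D$, and let $j=\ld_\tau(T)$.
Because $\tau=O(L^3)$ and $D\le\sqrt n$, Lemma~\ref{Lem:Shallow} gives $\binom D{\le j}\ge n^{1/4}$.
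In particular $j\ge1$.
We claim that $j=\Omega(\theta)$.
This is clear if $j\ge L$.
Otherwise, put $\eta=j/L$ and use $\binom D{\le j}\le(eD/j)^j$ to get
\[
\eta\log(2\delta)+\eta\log\frac e{2\eta}\ \ge\ \frac14 .
\]
If the first term is at least $1/8$, then $j\ge\theta/8$.
If the second is, then $\eta$ is bounded below by a positive constant, and $j=\Omega(L)$.
In both cases Theorem~\ref{Thm:AllOrders} gives $|S|\ge n^{\Omega(\theta)}$.
\end{proof}

Thus depth $O(\log n)$ costs $n^{\Theta(\log n)}$, and a polynomial-size canonical SDD for $F_n$ has depth $n^{\Omega(1)}$.
The construction in \S\ref{Se:Overview} gives the same function an uncompressed SDD of polynomial size and depth $\lceil\log n\rceil$.

\section{What Safe Vtrees Can Represent}
\label{Se:Safe}

A \emph{list} is a vtree in which every left child is a leaf.
A \emph{two-list vtree} is a root whose two subtrees are lists.
Such vtrees answer the question of Zhi and Reps.
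The construction in part (b) is essentially Bova's \cite{Bova16}, and we repeat it for completeness.

\begin{theorem}\label{Thm:Yes}
On two-list vtrees, canonical SDDs and VS-SDDs have the following properties:
\begin{enumerate}
\item[(a)] their size is $O(|B|^2)$ for every function, where $B$ uses the leaf order;
\item[(b)] their size is $O(n^3)$ for a family of functions whose BDDs have size $2^{\Omega(n)}$ in every order.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{Eq:VS}, it suffices to consider SDDs.

(a) The root has at most $|B|$ elements, and every other decision node has two.
By Lemmas~\ref{Lem:Chain} and~\ref{Lem:Residual}, a decision node in the right list is a residual function of $f$.
One in the left list has the form $[u\to z]$ for BDD nodes $u$ and $z$.

(b) For $x\in\{0,1\}^m$, let $|x|$ be the number of ones in $x$, and let $\mathit{HWB}(x)=x_{|x|}$, with $x_0=0$.
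Put $x_1,\dots,x_m$ in the left list and $y_0,\dots,y_m$ in the right list, and consider $y_{|x|}\oplus\mathit{HWB}(x)$.
Its subs are literals.
Each of its $O(m)$ primes fixes $|x|$ and at most one bit of $x$, and so has a BDD of size $O(m^2)$.
The SDD thus has size $O(m^3)$.
Setting all $y_i$ to $0$ gives $\mathit{HWB}$, whose BDDs have size $2^{\Omega(m)}$ in every order \cite{Bryant91}.
\end{proof}

To show what safe vtrees cannot do, we use two published results.
Treewidth refers to the primal graph of a CNF.
\begin{itemize}
\item
A CNF with $n$ variables and treewidth $k$ has a canonical SDD of size $2^{O(k)}n$ on a suitable vtree \cite{Darwiche11}.
\item
Take a complete binary tree of height $h$, replace each vertex by a $k$-clique, and join the cliques of adjacent vertices completely.
Razgon \cite{Razgon14} showed that in every ordering of the vertices of this graph, some prefix is joined to its complement by a matching of $\Omega(hk)$ edges.
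Let $\varphi_{h,k}$ be the CNF with a variable for each vertex and each edge, and a clause $Z_u\vee Z_v\vee Z_{uv}$ for each edge $uv$.
It has treewidth $O(k)$ \cite{Razgon14}.
\end{itemize}

\begin{theorem}\label{Thm:Price}
Let $\kappa$ be a positive integer, and let $T$ be a vtree with $n\ge3$ leaves, any leaf order, and $\lambda(T,n)\le\kappa\log n$.
\begin{enumerate}
\item[(a)] If $f$ has $m$ sensitive variables at some assignment, then its VS-SDD on $T$ satisfies
\[|S'|+1\ge\bigl(m/\lceil\log n\rceil\bigr)^{1/(\kappa+1)}.\]
\item[(b)] If $T$ is a vtree for the variables of $\varphi_{h,k}$, where $2\le k\le2^h$, then the SDD for $\varphi_{h,k}$ on $T$ has size $n^{\Omega(k/\kappa)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For $\tau=\lceil\log n\rceil$, we have $\ld_\tau(T)\le\kappa$.
With $D=\depth(S)$, Lemma~\ref{Lem:Shallow} gives $m\le\tau(D+1)^{\kappa+1}$.
Now use \eqref{Eq:VS}.

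(b) Let $\sigma=4|S|+3$.
The function $\varphi=\varphi_{h,k}$ depends on all its variables, so $\sigma\ge n$.
By Razgon's result, a matching of $\Omega(hk)$ edges crosses from some proper suffix $W$ of the leaf order to the other variables.
Set the variables of these edges to $0$.
Set all other edge variables, and the variables of unmatched vertices, to $1$.
Lemma~\ref{Lem:Matching} gives $\rank_W(\varphi)\ge2^{\Omega(hk)}$.

The suffix $W$ is the union of a flank $W_1,\dots,W_t$.
Every residual function on $W$ lies in the tensor product of the spaces spanned by the residual functions on the sets $W_j$.
By Lemma~\ref{Lem:Nodes}(b,c) and \eqref{Eq:Scale},
\[
\rank_W(\varphi)\le\prod_j\rank_{W_j}(\varphi)\le\prod_j\min(2^{|W_j|},\sigma)\le2^{\lambda(T,\sigma)}\le\sigma^\kappa .
\]
Hence $\sigma\ge2^{\Omega(hk/\kappa)}$.
The claim follows because $n=O(k^22^h)=2^{O(h)}$.
\end{proof}

Parity, equality, and inner product each have an assignment at which all $n$ variables are sensitive.
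By part (a), their VS-SDDs have size $n^{\Omega(1)}$ on every safe family.
Part (b) with $k=h$ gives functions that have polynomial-size canonical SDDs, but require size $n^{\Omega(\log n)}$ on safe vtrees.

\section{Related Work}
\label{Se:Related}

\paragraph{SDDs compared with BDDs.}
Most earlier comparisons concern the best case.
Xue, Choi, and Darwiche \cite{XCD12} showed that a vtree can be exponentially better than the list with the same leaf order.
Razgon \cite{Razgon14} obtained a quasi-polynomial separation from BDDs of every order, and Bova \cite{Bova16} an exponential one.
Bollig and Buttkus \cite{BB19} related SDDs to unambiguous nondeterministic BDDs.
The worst-case question that we study comes from Zhi and Reps \cite{ZR24}, as does the approach of indexing the parts of a hierarchical diagram by BDD nodes.

\paragraph{The cost of compression.}
The closest earlier lower bounds are those of Van den Broeck and Darwiche \cite{VdBD15}.
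They showed that compressing an SDD on a fixed vtree can enlarge it exponentially, and that canonical SDDs have no polynomial-time conjunction or conditioning.
Those results do not assume that the function has a small BDD in the same order.
Theorem~\ref{Thm:Dichotomy} says exactly when that assumption prevents a blow-up, and Theorem~\ref{Thm:Depth} holds for all vtrees at once.
Bova and Szeider \cite{BS17} described SDD nodes by sets of subfunction classes, which is close in spirit to Lemma~\ref{Lem:Residual}.
Bounds from communication complexity, such as Lemma~\ref{Lem:Nodes}(c), are standard for SDDs \cite{BL15,BS17}.
They also hold for uncompressed SDDs, so they cannot yield our separations by themselves.
The polynomial-evaluation test of \S\ref{Se:Tight} is the familiar fingerprinting function.

\paragraph{Restructuring and depth reduction.}
Polynomial depth reduction goes back to Valiant, Skyum, Berkowitz, and Rackoff \cite{VSBR83}, and Raz and Yehudayoff \cite{RY08} showed that it can preserve syntactic multilinearity.
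Zhang, Wang, Arenas, and Van den Broeck \cite{ZWAV25} move a structured circuit from one vtree to another, and reach logarithmic depth while preserving determinism.
Their output is not required to be a compressed SDD, and Theorem~\ref{Thm:Depth} shows that it cannot be at polynomial cost.

\paragraph{Other canonical diagrams over trees.}
Tree Decision Diagrams are another canonical generalization of BDDs along a vtree \cite{CCMMV26,BMR26}.
Sistla, Chaudhuri, and Reps \cite{SCR26} separate CFLOBDDs from a related structure based on tree automata.
These diagrams have different canonical forms from SDDs, and our classification makes no claim about them.

\section{Conclusion}
\label{Se:Conclusion}

For canonical SDDs and VS-SDDs, this paper has established the following:
\begin{itemize}
\item
With the same variable order, the worst-case size relative to a BDD is governed, up to a polynomial, by the load of the vtree.
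A family of vtrees is safe exactly when its load is logarithmic.
\item
Safe vtrees can have an exponential advantage over BDDs.
They cannot keep the treewidth bound, and they cannot represent highly sensitive functions in polylogarithmic size.
\item
Some polynomial-size BDDs have no equivalent polynomial-size canonical SDD of depth $n^{o(1)}$, for any vtree and any variable order.
\end{itemize}

These results also explain the cubic bound for CFLOBDDs from another side.
A CFLOBDD keeps a whole partition in one component with many exits, so BDD nodes that have been distinguished stay distinguished.
A canonical SDD stores each class of the partition as a separate function and compresses it separately.
Every class then induces its own coarser partition, and these partitions multiply.

\paragraph{Future work.}
Theorem~\ref{Thm:AllOrders} counts only left turns at which both subtrees are large.
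It says nothing, for example, about the shape in which every right child is a leaf.
We do not know whether the whole of Theorem~\ref{Thm:Dichotomy} survives when the SDD may relabel the leaves.
It would also be interesting to close the gap between the bases $2$ and $4$ in Theorems~\ref{Thm:Lower} and~\ref{Thm:Upper}.

\appendix

\section{The Proof of Lemma~\ref{Lem:Plant}}
\label{App:Plant}

Let $f=F_{n,\ell,r}$, and let $W_1,\dots,W_t$ be the flank of $v$.
Fix $c_1,\dots,c_d\in\F$, put $c_i=0$ for $d<i\le\ell$, and let $q(\alpha)=\sum_{i=1}^\ell c_i\alpha^i$.

For $1\le k\le\ell$ and $\gamma\in\F$, define a \emph{test} assignment $b_{k,\gamma}$ as follows:
\begin{itemize}
\item $C_0$ is marked, with label $\ell+k$ and value $\gamma$;
\item for $1\le i\le\ell$, $C_i$ is marked, with label $i$ and value $c_i$;
\item all other variables are $0$.
\end{itemize}
Every assignment in this proof is zero on $C_*$, so $\Cover$ is false throughout.
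In particular, $f(b_{k,\gamma})=[\gamma=q(\alpha_k)]$.

Let $a=b_{1,q(\alpha_1)}$, and let $P_0,\dots,P_t$ be the chain in which $P_j$ is the prime that contains $a|_{U_j}$.
Then $P_j(a|_{U_j})=1$ for all $0\le j\le t$.
For $j\ge1$, $P_j(x)=1$ means that $P_{j-1}(x,\cdot)=P_{j-1}(a|_{U_j},\cdot)$.
It follows that
\begin{equation}\label{Eq:Extend}
P_j(x)=1\quad\Longrightarrow\quad P_{j-1}(x,a|_{W_j})=1 .
\end{equation}
We will show that
\begin{equation}\label{Eq:Goal}
P_t(b|_{U_t})=f(b)\qquad\text{for every test }b.
\end{equation}

The lemma follows from \eqref{Eq:Goal}.
Fix the variables to the left of $v$ as in $a$, and let $g$ be the resulting residual function of $P_t$.
The restriction of $b_{k,\gamma}$ to $\vars(v)$ does not depend on $c_1,\dots,c_d$, by hypothesis (a), and $g$ takes the value $[\gamma=q(\alpha_k)]$ on it.
So $g$ is nonconstant, and it belongs to $\N(v)$ by Lemma~\ref{Lem:Chain}.
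Moreover, $g$ determines the values of $q$ at $\ell$ distinct nonzero points, and hence the coefficients of $q$.
The $2^{rd}$ choices of coefficients therefore give distinct members of $\N(v)$.

\medskip
We turn to \eqref{Eq:Goal}.
A test $b$ differs from $a$ only in the label and value of $C_0$.
If $P_t(b|_{U_t})=1$, then repeated use of \eqref{Eq:Extend} gives $f(b)=1$.
For the converse, fix a test $b$ with $f(b)=1$.

Call an assignment $x$ to $U_j$ \emph{regular} if it satisfies the following conditions:
\begin{itemize}
\item $x$ agrees with $a$ on $\vars(v)$;
\item every cell whose mark $x$ sets to $1$ is contained in $U_j$, and $C_0$ is the first such cell;
\item these cells carry the same multiset of (label, value) pairs as the cells marked by $a|_{U_j}$.
\end{itemize}
By hypotheses (b) and (c), $a|_{U_j}$ is regular.
For regular $x$, let $x^b$ be $x$ with the label and value of $C_0$ replaced by those of $b$.
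We prove by induction on $j$ that
\[
P_j(x)=P_j(x^b)\qquad\text{for every regular assignment $x$ to $U_j$}.
\]
Taking $j=t$ and $x=a|_{U_t}$ then gives $P_t(b|_{U_t})=1$, as required.

\paragraph{Base case.}
For $j=0$, the marked cells of $x$ have the same contents as those of $a$, and the marked cells of $x^b$ have the same contents as those of $b$.
In both, $C_0$ comes first.
$\Eval$ does not depend on the positions of the other marked cells, so $f(x)=f(x^b)=1$.

\paragraph{Induction step.}
Let $j\ge1$, and let $x$ be regular.
It suffices to show that $P_{j-1}(x,y)=P_{j-1}(x^b,y)$ for every assignment $y$ to $W_j$, because $x$ and $x^b$ then lie in the same prime of $P_{j-1}$.
There is nothing to prove if both sides are $0$.
So assume that $P_{j-1}(x',y)=1$ for some $x'\in\{x,x^b\}$.
We show that $(x,y)$ is regular, after which the inductive hypothesis gives the equality.

Extend $(x',y)$ to a full assignment $z$, using the values of $a$ on $W_1,\dots,W_{j-1}$.
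By \eqref{Eq:Extend},
\begin{equation}\label{Eq:Z}
P_h(z|_{U_h})=1\qquad\text{for }0\le h<j.
\end{equation}
In particular, $\Eval(z)=1$.
Consider the cells that $z$ marks by a bit outside $W_j$.
By regularity and hypothesis (c), they have the same contents as the cells $C_i$ outside $W_j$ have in $a$ (if $x'=x$) or in $b$ (if $x'=x^b$).

If $W_j$ contains no $C_i$, these cells already account for all $\ell+1$ marks.
Then $y$ sets no mark, and $(x,y)$ is regular.

Otherwise $W_j$ contains exactly one $C_i$, and $y$ marks exactly one cell $C$.
Definition~\ref{Def:F} determines the contents of $C$ in $z$:
\begin{itemize}
\item $C$ comes after $C_0$, because only the first marked cell may have a label greater than $\ell$;
\item the label of $C$ is $i$, because the sum of the labels is prescribed;
\item the value of $C$ is $c_i$, because $a$ and $b$ both satisfy condition 4 and every $\alpha_k$ is nonzero.
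\end{itemize}
To conclude that $(x,y)$ is regular, it remains to show that $C\subseteq U_{j-1}$.

Suppose instead that a label or value bit $\xi$ of $C$ lies in $W_h$ for some $h<j$.
Then $C$ meets two flank sets, so by hypothesis (c) it is unmarked in $a$.
Let $\tilde a$ and $\tilde z$ be $a$ and $z$ with $\xi$ flipped.
The set $U_{h-1}$ contains both $C_*$ and the mark of $C$.
Hence $\tilde a|_{U_{h-1}}$ and $a|_{U_{h-1}}$ have the same residual function: under both, $\Cover$ is false and $\Eval$ ignores $\xi$.
By Lemma~\ref{Lem:Residual}, $P_{h-1}(\tilde a|_{U_{h-1}})=1$.

By \eqref{Eq:Z}, $P_{h-1}(z|_{U_h},\cdot)=P_{h-1}(a|_{U_h},\cdot)$.
Evaluating both sides at $\tilde z|_{W_h}=\tilde a|_{W_h}$ gives $P_{h-1}(\tilde z|_{U_{h-1}})=1$.
Repeated use of \eqref{Eq:Extend} now gives $\Eval(\tilde z)=1$.

But $\Eval(z)=1$ as well, and $\tilde z$ differs from $z$ in one label or value bit of a marked cell other than the first.
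Changing a label bit violates condition 3, and changing a value bit violates condition 4.
This contradiction shows that $C\subseteq U_{j-1}$, and completes the induction.
\qed

\end{document}
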